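# On First-Order Error Estimates for Regularized Parametric Minimax-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levitin and Tichatschke smoothed the value $f(x)$ of a parametric convex-concave game by Tikhonov regularization, and proved that the resulting $C^1$-functions $f(\varepsilon,\cdot)$ approximate $f$ with error $O(\varepsilon)$. We extend this estimate from the values to the gradients. We suppose that $x$ varies in an open subset of $\mathbb R^n$, that the payoff and its gradient in $x$ are continuous, and that the saddle points of least norm exist and are locally bounded. Uniqueness, stability and error bounds are not assumed.

For each $\delta>0$, the parameters in a compact set at which the gradient error exceeds $\delta$ have measure $O(\varepsilon)$. Let $m$ be the smaller of the dimensions of the two strategy sets. If the gradient of the payoff is locally Lipschitz in $x$, then the local $L^q$-error of the gradients has the best possible order $\varepsilon^{1/q}$ for $q>m+4$, and is $O(\varepsilon^{1/(m+4)})$ for $q<m+4$. For large $m$, the number $m+4$ cannot be replaced by one below a constant multiple of $m^{1/3}$.

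*Keywords:* parametric minimax problems, regularization, gradient consistency, approximate saddle points, error estimates

*Mathematics Subject Classification:* 90C31, 90C47, 49J52

## 1. Introduction

In two-level optimization and in decomposition methods one has to minimize functions of the form

$$f(x):=\inf_{y\in\mathcal Y}\sup_{z\in\mathcal Z}F(x,y,z),\qquad x\in\mathcal G\subset\mathbb R^n, \tag{1.1}$$

where $F$ is convex in $y$ and concave in $z$. Following [13], we call them *parametric minimax-functions*. They include the *generalized max-functions*, i.e. the optimal values of concave programs

$$h(x,z)\to\max,\quad\text{s.t. } z\in\mathcal Z,\ \ h_s(x,z)\le0\ (s\in S_1),\ \ h_s(x,z)=0\ (s\in S_2), \tag{1.2}$$

without duality gap. Here $F$ is the Lagrange function and $y$ is the vector of multipliers.

Levitin and Tichatschke [13] proposed to replace the non-smooth function $f$ by

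$$f(\varepsilon,x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\left\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\right\}. \tag{1.3}$$

They proved that $f(\varepsilon,\cdot)$ is continuously differentiable and that $|f(\varepsilon,x)-f(x)|\le C\varepsilon$ on compact sets (Theorem 4.4 and Corollary 6.3 there). They also proved uniform convergence of the regularized saddle points to the *normal* ones, those of least norm, provided the latter are stable under perturbations of $x$ (Theorem 5.2 and Corollary 5.3 there). Only under this hypothesis do their results give uniform convergence of the gradients, and no rate is obtained. The hypothesis can fail at almost every parameter (Example 6.3).

Later work on the gradients of smooth approximations has mainly followed two lines.

The first uses convexity in $x$, or a related property. It goes back to Attouch's theorem [4]; see [7] for composite functions and [2], [6] for regularized value functions. The quantitative result closest to ours is due to Carlier, Delalande and Mérigot [8, Theorem 2.1], who refine [1]. For a convex Lipschitz function, they cover the points of a ball near which the subdifferential oscillates by $\delta$ at scale $\varepsilon$ by $O(\delta^{-1}\varepsilon^{1-n})$ balls of radius $8\varepsilon$. Their proof uses the positivity of the Hessian. Such arguments apply if one player is absent and $\nabla_xF$ is Lipschitz in $x$, and then give better exponents than ours. A general function (1.1), however, need not even be a difference of convex functions (see Theorem 6.5).

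The second line assumes definability in an o-minimal structure. Schechtman [16] shows that the limits of the gradients of a definable family admit a variational stratification. See [5] for the first-order calculus of definable value functions. Without such structure one has the envelope theorem for saddle point problems of Milgrom and Segal [14], which holds almost everywhere and involves no rate.

We know of no earlier error estimate for $\nabla_xf(\varepsilon,x)$ in the generality of [13]. The aim of this paper is to prove one. Put

$$m:=\min\{\dim\mathcal Y,\dim\mathcal Z\}.$$

For Problem (1.2), $m$ is at most the number of constraints. Let $\mathcal G$ be open, let $F$ and $\nabla_xF$ be continuous, and let the normal saddle points exist and be locally bounded. These conditions follow from those of [13] on the interior of the parameter set used there. For a compact set $\mathcal H\subset\mathcal G$ we prove the following.

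- For each $\delta>0$, the estimate $\|\nabla_xf(\varepsilon,x)-\nabla f(x)\|\le\delta$ holds on $\mathcal H$ outside a set of measure $O(\varepsilon)$. Outside a fixed set of Hausdorff dimension at most $n-1$, the gradients converge uniformly on compact sets (Theorem 4.2).
- If, in addition, $\nabla_xF$ is locally Lipschitz in $x$, then
$$\|\nabla_xf(\varepsilon,\cdot)-\nabla f\|_{L^q(\mathcal H)}\le\begin{cases}C\varepsilon^{1/q},&m+4<q<\infty,\\ C\varepsilon^{1/(m+4)},&1\le q<m+4.\end{cases} \tag{1.4}$$
Every rate $\varepsilon^\gamma$ with $\gamma<1/(m+4)$ holds uniformly outside a set of arbitrarily small measure (Theorem 5.1).
- The estimates carry over to those components of the regularized solutions which are controlled by $\nabla_xF$, for instance to the multipliers of (1.2) if the right-hand sides are among the parameters (Corollaries 4.3 and 5.2).

The orders $\varepsilon$ and $\varepsilon^{1/q}$ and the dimension $n-1$ are best possible. The exponent in the second line of (1.4) must depend on $m$: for large $m$ it cannot exceed $Cm^{-1/3}$, even if $F$ is affine in $x$ (Theorem 6.6). We do not determine its exact order between $m^{-1}$ and $m^{-1/3}$.

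Section 2 contains the assumptions and the basic properties of (1.3). In Section 3 we prove the key estimate, which concerns arbitrary approximate saddle points. Sections 4 and 5 apply it to the regularization, and Section 6 is devoted to examples and lower estimates.

## 2. General assumptions and preliminary results

We write $w=(y,z)$, and meas denotes Lebesgue measure. The following assumptions are in force throughout.

**Assumption 2.1.** The set $\mathcal G\subset\mathbb R^n$ is open, and $\mathcal Y,\mathcal Z$ are non-empty closed convex subsets of Euclidean spaces. The functions $F$ and $\nabla_xF$ are continuous on $\mathcal G\times\mathcal Y\times\mathcal Z$, and $F$ is convex in $y$ and concave in $z$.

**Assumption 2.2.** For each $x\in\mathcal G$ the function $F(x,\cdot,\cdot)$ has a saddle point on $\mathcal Y\times\mathcal Z$. The saddle point of least norm, $\hat w(x)=(\hat y(x),\hat z(x))$, is bounded on compact subsets of $\mathcal G$.

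In the setting of [13] the last condition is Proposition 6.1 there. Here the sets of saddle points may be unbounded. For this reason we include the short proof of the next statement, which is otherwise contained in [13].

**Proposition 2.3.** *For $\varepsilon>0$ the game (1.3) has a unique saddle point $w(\varepsilon,x)$. It is continuous in $x$ and tends to $\hat w(x)$ as $\varepsilon\to+0$. Moreover,*

$$\|w(\varepsilon,x)\|\le\|\hat w(x)\|,\qquad |f(\varepsilon,x)-f(x)|\le\varepsilon\|\hat w(x)\|^2, \tag{2.1}$$

*and $f(\varepsilon,\cdot)$ is continuously differentiable with*

$$\nabla_xf(\varepsilon,x)=\nabla_xF(x,w(\varepsilon,x)). \tag{2.2}$$

**Proof.** Existence and uniqueness follow from strong convexity-concavity [9, Chapter VI]. With $(y,z)=w(\varepsilon,x)$, the saddle inequalities for the two games give

$$f(x)+\varepsilon(\|y\|^2-\|\hat z(x)\|^2)\le f(\varepsilon,x)\le f(x)+\varepsilon(\|\hat y(x)\|^2-\|z\|^2),$$

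which implies (2.1). If $\varepsilon_k\to\varepsilon\ge0$ and $x_k\to x$, then $w(\varepsilon_k,x_k)$ is bounded, and its cluster points are saddle points for the data $(\varepsilon,x)$. This gives the continuity and, with (2.1), the convergence to $\hat w(x)$. Finally, for $(y',z')=w(\varepsilon,x')$,

$$F(x',y',z)-F(x,y',z)\le f(\varepsilon,x')-f(\varepsilon,x)\le F(x',y,z')-F(x,y,z').$$

Letting $x'\to x$ we obtain (2.2). □

Fix a compact set $\mathcal H\subset\mathcal G$. Choose $\rho\in(0,\frac12]$ and finitely many closed axis-parallel cubes which cover $\mathcal H$ and whose closed $\rho$-neighborhoods lie in $\mathcal G$. Let $\mathcal H'$ be the union of these neighborhoods, and let $R:=\sup_{\mathcal H'}\|\hat w\|$. Denote by $\mathcal Y_R,\mathcal Z_R$ the sets of points of norm at most $R$ in $\mathcal Y,\mathcal Z$.

Let $M\ge1$ be a bound for $\|\nabla_xF\|$ on $\mathcal H'\times\mathcal Y_R\times\mathcal Z_R$, and put

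$$\omega(r):=\sup\left\{\|\nabla_xF(x,w)-\nabla_xF(x',w)\|:\ x,x'\in\mathcal H',\ \|x-x'\|\le r,\ w\in\mathcal Y_R\times\mathcal Z_R\right\}.$$

By compactness, $\omega(r)\to0$ as $r\to0$. For $x\in\mathcal H'$ and $\eta\ge0$ we define the sets of $\eta$-optimal strategies

$$P_\eta(x):=\{y\in\mathcal Y_R: F(x,y,z)\le f(x)+\eta\ \ \forall z\in\mathcal Z_R\},$$
$$Q_\eta(x):=\{z\in\mathcal Z_R: F(x,y,z)\ge f(x)-\eta\ \ \forall y\in\mathcal Y_R\}.$$

They are convex and compact, and they contain $\hat y(x)$ and $\hat z(x)$, respectively.

**Proposition 2.4.** (i) *If the segment $[x,x']$ lies in $\mathcal H'$, then $|f(x)-f(x')|\le M\|x-x'\|$, and with $\eta':=\eta+2M\|x-x'\|$,*
$$P_\eta(x')\subset P_{\eta'}(x),\qquad Q_\eta(x')\subset Q_{\eta'}(x).$$

(ii) *For $x\in\mathcal H'$ and $\varepsilon>0$ we have $w(\varepsilon,x)\in P_{2R^2\varepsilon}(x)\times Q_{2R^2\varepsilon}(x)$.*

**Proof.** (i) Since $\hat w(x)\in\mathcal Y_R\times\mathcal Z_R$, the number $f(x)$ is also the value of the game restricted to this set. On this set the payoff changes by at most $M\|x-x'\|$ between $x$ and $x'$. Both claims follow.

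(ii) Let $(y,z)=w(\varepsilon,x)$. By (2.1), this point lies in $\mathcal Y_R\times\mathcal Z_R$, and for $z'\in\mathcal Z_R$,
$$F(x,y,z')\le f(\varepsilon,x)+\varepsilon\|z'\|^2\le f(x)+2R^2\varepsilon .$$
The argument for $z$ is symmetric. □

## 3. Partial gradients at approximate saddle points

We shall show that, for most $x$, the quantity

$$d(\eta,x):=\operatorname{diam}\{\nabla_xF(x,y,z): y\in P_\eta(x),\ z\in Q_\eta(x)\}$$

is small, however large the sets $P_\eta(x)$ and $Q_\eta(x)$ may be. Interchanging the players and replacing $F$ by $-F$ does not change $d$. Hence we may suppose that $\dim\mathcal Y=m$. In this section we fix numbers

$$\eta>0,\qquad 0<\theta\le1,\qquad 0<r\le\rho\qquad\text{with}\quad\omega(r)\le\theta. \tag{3.1}$$

First let $n=1$. Write $G:=\partial F/\partial x$, and let $I$ be one of the cubes, now an interval. The first lemma says that convexity forces $G$ to be almost affine in $y$ on the nearly optimal strategies.

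**Lemma 3.1.** *Let $\eta\le\theta r$, let $J\subset I$ be an interval of length at most $\theta r/M$, and let $x_0\in J$. Put $P:=P_{3\theta r}(x_0)$ and $Q:=Q_{3\theta r}(x_0)$. Then $P_\eta(x)\subset P$ and $Q_\eta(x)\subset Q$ for all $x\in J$. For each $z\in Q$ there is an affine function $\ell_z$ on $P$ such that*

$$|\ell_z(y)|\le9M,\qquad|G(x,y,z)-\ell_z(y)|\le9\theta\qquad\forall x\in J,\ y\in P. \tag{3.2}$$

**Proof.** The inclusions follow from Proposition 2.4(i). Fix $z\in Q$ and consider on $P$ the functions

$$G_+(y):=\frac{F(x_0+r,y,z)-f(x_0)}{r},\qquad G_-(y):=\frac{f(x_0)-F(x_0-r,y,z)}{r}.$$

The first is convex and the second is concave. On $P\times Q$ we have $|F(x_0,y,z)-f(x_0)|\le3\theta r$. Together with $\omega(r)\le\theta$, this yields

$$|G_\pm(y)-G(x_0,y,z)|\le4\theta .$$

Hence the concave function $G_--4\theta$ lies below the convex function $G_++4\theta$ on $P$. By separation (cf. [15, Theorem 31.1]), there is an affine function $\ell_z$ between them. It satisfies $|\ell_z(y)-G(x_0,y,z)|\le8\theta$. Since $|G|\le M$, $\theta\le M$ and $|x-x_0|\le r$, we obtain (3.2). □

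The next proof sorts the exceptional points into classes with nearly equal data. This device is classical in the study of the singularities of convex functions [17].

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, the set $E:=\{x\in J:d(\eta,x)\ge70\theta\}$ can be covered by at most $2(109M/\theta)^{m+1}$ intervals of length $\eta/\theta$.*

**Proof.** *Step 1: comparison of two parameters.* Let $x,x'\in J$ with $x'-x\ge\eta/\theta$. Take any $(y,z)\in P_\eta(x)\times Q_\eta(x)$ and $(y',z')\in P_\eta(x')\times Q_\eta(x')$. By the definition of these sets,

$$F(x',y',z)-F(x,y',z)-2\eta\le f(x')-f(x)\le F(x',y,z')-F(x,y,z')+2\eta.$$

Dividing by $x'-x$ and using (3.2), we get

$$\ell_z(y')\le\ell_{z'}(y)+22\theta. \tag{3.3}$$

*Step 2: two types of points.* Let $x\in E$. By (3.2), the function $(y,z)\mapsto\ell_z(y)$ takes two values on $P_\eta(x)\times Q_\eta(x)$ which differ by at least $52\theta$. This set is a product, so we can change one variable at a time. Thus one of the following alternatives holds:

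(A) there are $y_+,y_-\in P_\eta(x)$ and $z\in Q_\eta(x)$ with $\ell_z(y_+)-\ell_z(y_-)\ge26\theta$;

(B) there are $y\in P_\eta(x)$ and $z_+,z_-\in Q_\eta(x)$ with $\ell_{z_+}(y)-\ell_{z_-}(y)\ge26\theta$.

For each $x\in E$ we fix one alternative and such strategies. We also fix $y_0\in P$. To each point we shall assign a label in a normed space of dimension at most $m+1$, depending on its type. We claim that two points of the same type, whose labels differ by at most $\theta$, are at distance less than $\eta/\theta$. Suppose, on the contrary, that $x,x'$ are such points and $x'-x\ge\eta/\theta$. Primes will mark the data belonging to $x'$.

*Step 3: type (A).* Put $b:=\ell_z(y_0)$, $a:=\ell_z-b$ and $u:=a(y_-)-b$. The label is $(a,u)$, with the norm $\max\{\sup_P|a|,|u|\}$. The affine functions on $P$ vanishing at $y_0$ form a space of dimension at most $m$, and the label has norm at most $27M$. By (3.3),
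$$a(y'_+)+b\le a'(y_-)+b'+22\theta.$$
Therefore

$$a'(y'_+)-b'\le a(y_-)-b+24\theta=u+24\theta\le u'+25\theta=a'(y'_-)-b'+25\theta.$$

This contradicts (A) at $x'$.

*Step 4: type (B).* On the linear span of $P-P$ let $\|\cdot\|_P$ be the norm with unit ball $P-P$. By (3.2),
$$|\ell_z(y)-\ell_z(y')|\le18M\|y-y'\|_P\qquad\forall y,y'\in P,\ z\in Q.$$
Put $v:=\ell_{z_-}(y)$. The label is $(y-y_0,v)$, with the norm $\max\{18M\|y-y_0\|_P,|v|\}$, which is at most $18M$. Using (3.3) in the second inequality, we find

$$\ell_{z_+}(y)\le\ell_{z_+}(y')+\theta\le\ell_{z'_-}(y)+23\theta\le v'+24\theta\le\ell_{z_-}(y)+25\theta.$$

This contradicts (B) at $x$, and the claim is proved.

*Step 5: counting.* By the usual volume comparison, a ball of radius $27M$ in a normed space of dimension at most $m+1$ is the union of at most $(1+108M/\theta)^{m+1}$ sets of diameter at most $\theta$. By the claim, the points of one type with labels in one such set lie in an interval of length $\eta/\theta$. □

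Now let $n$ be arbitrary.

**Theorem 3.3.** *There is a constant $C$, depending only on $n,m,M$ and the chosen cubes, such that under (3.1)*

$$\operatorname{meas}\{x\in\mathcal H: d(\eta,x)\ge70\sqrt n\,\theta\}\le C\,\eta\,r^{-1}\theta^{-m-3}. \tag{3.4}$$

**Proof.** First let $n=1$. If $\eta\le\theta r$, divide $I$ into at most $(1+|I|)M/(\theta r)$ intervals of length at most $\theta r/M$. Lemma 3.2 gives

$$\operatorname{meas}\{x\in I:d(\eta,x)\ge70\theta\}\le2(1+|I|)M(109M)^{m+1}\,\eta\,r^{-1}\theta^{-m-3}. \tag{3.5}$$

If $\eta>\theta r$, the right-hand side exceeds $|I|$, so (3.5) holds as well.

For general $n$, fix a cube. Let $E_i$ be the set of its points $x$ at which $\partial F/\partial x_i$ oscillates by at least $70\theta$ on $P_\eta(x)\times Q_\eta(x)$. By continuity and compactness, the sets $E_i$ and the set in (3.4) are closed. The part of the latter in the cube is contained in $E_1\cup\dots\cup E_n$. On each line parallel to the $i$-th axis, $E_i$ satisfies (3.5). Fubini's theorem and summation over $i$ and over the cubes complete the proof. □

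**Remark 3.4.** Every pair $(y,z)$ whose duality gap on $\mathcal Y_R\times\mathcal Z_R$ is at most $\eta$ belongs to $P_\eta(x)\times Q_\eta(x)$. Thus Theorem 3.3 applies also to inexact solutions, whatever method produced them.

## 4. Convergence of the gradients $\nabla_xf(\varepsilon,x)$ for $\varepsilon\to+0$

As in [13, Section 5], we allow $x$ to vary together with $\varepsilon$. Define

$$\Omega(\varepsilon,x):=\operatorname{diam}\{\nabla_xf(\varepsilon',x'):\ 0<\varepsilon'\le\varepsilon,\ x'\in\mathcal G,\ \|x'-x\|<\varepsilon\},$$

$$\Sigma:=\{x\in\mathcal G:\ \lim_{\varepsilon\to+0}\Omega(\varepsilon,x)>0\},\qquad g(x):=\nabla_xF(x,\hat w(x)).$$

The function $\Omega$ is non-decreasing in $\varepsilon$ and lower semi-continuous in $x$, and

$$\Omega(\varepsilon,x)\le\Omega(2\varepsilon,x')\qquad\text{if }\|x-x'\|\le\varepsilon. \tag{4.1}$$

**Proposition 4.1.** *For $x,x'\in\mathcal G$ with $\|x'-x\|<\varepsilon$ and $0<\varepsilon'\le\varepsilon$,*

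$$\|\nabla_xf(\varepsilon',x')-g(x)\|\le\Omega(\varepsilon,x). \tag{4.2}$$

*If $x\notin\Sigma$, then $f$ is differentiable at $x$ and $\nabla f(x)=g(x)$.*

**Proof.** By Proposition 2.3, $g(x)=\lim_{\varepsilon'\to+0}\nabla_xf(\varepsilon',x)$, which gives (4.2). For small $\varepsilon$, integrate (4.2) along $[x,x']$ and let $\varepsilon'\to+0$. This yields
$$|f(x')-f(x)-\langle g(x),x'-x\rangle|\le\Omega(\varepsilon,x)\|x'-x\|,$$
and the second statement follows. □

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2 the following statements are true.*

(i) *There is a constant $C$ such that, for all $\varepsilon>0$, $\theta\in(0,1]$ and $r\in(0,\rho]$ with $\omega(r)\le\theta$,*

$$\operatorname{meas}\{x\in\mathcal H:\Omega(\varepsilon,x)>72\sqrt n\,\theta\}\le C\,\varepsilon\,r^{-1}\theta^{-m-3}. \tag{4.3}$$

*In particular, $\operatorname{meas}\{x\in\mathcal H:\Omega(\varepsilon,x)>\delta\}\le C(\delta)\,\varepsilon$ for each $\delta>0$.*

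(ii) *The set $\Sigma$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure.*

(iii) *If $x\in\mathcal G\setminus\Sigma$, $x_k\to x$ and $\varepsilon_k\to+0$, then $\nabla_xf(\varepsilon_k,x_k)\to\nabla f(x)$. On every compact subset of $\mathcal G\setminus\Sigma$, the functions $\Omega(\varepsilon,\cdot)$ and $\nabla_xf(\varepsilon,\cdot)-\nabla f$ tend to zero uniformly.*

**Proof.** (i) For $\varepsilon>r$ the estimate holds with $C=\operatorname{meas}\mathcal H$. Let $\varepsilon\le r$ and $x\in\mathcal H$, and put $\eta:=2(R^2+M)\varepsilon$. If $\varepsilon'\le\varepsilon$ and $\|x'-x\|<\varepsilon$, then Proposition 2.4 gives
$$w(\varepsilon',x')\in P_\eta(x)\times Q_\eta(x).$$
By (2.2), the vector $\nabla_xf(\varepsilon',x')$ differs from $\nabla_xF(x,w(\varepsilon',x'))$ by at most $\omega(r)\le\theta$. Hence $\Omega(\varepsilon,x)\le d(\eta,x)+2\theta$, and (4.3) follows from Theorem 3.3. The last statement follows because $\omega(r)\to0$.

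(ii) Let $\mathcal K\subset\mathcal G$ be compact, and choose $\mathcal H$ so that $\mathcal K$ lies in its interior. Take a maximal $2\varepsilon$-separated subset of $\{x\in\mathcal K:\Omega(\varepsilon,x)>\delta\}$. The open balls of radius $\varepsilon$ around its points are disjoint. For small $\varepsilon$ they lie in $\{x\in\mathcal H:\Omega(2\varepsilon,x)>\delta\}$, by (4.1). Therefore $\{x\in\mathcal K:\Omega(\varepsilon,x)>\delta\}$ is covered by at most

$$C_n\,\varepsilon^{-n}\operatorname{meas}\{x\in\mathcal H:\Omega(2\varepsilon,x)>\delta\} \tag{4.4}$$

balls of radius $2\varepsilon$. By (i), this number is $O(\varepsilon^{1-n})$. Thus $\{x\in\mathcal K:\lim_{\varepsilon\to+0}\Omega(\varepsilon,x)>\delta\}$ has finite $(n-1)$-dimensional measure. Countably many such sets cover $\Sigma$.

(iii) The first statement follows from Proposition 4.1. Let $\delta>0$. For each $x\notin\Sigma$ choose $\varepsilon_x$ with $\Omega(2\varepsilon_x,x)\le\delta$. By (4.1), $\Omega(\varepsilon,\cdot)\le\delta$ on the ball of radius $\varepsilon_x$ around $x$, for all $\varepsilon\le\varepsilon_x$. A finite covering and (4.2) give the uniform convergence. □

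For the solutions themselves, Theorem 4.2 replaces the stability hypothesis of [13] to the extent that $\nabla_xF$ distinguishes them.

**Corollary 4.3.** *Let $A$ be a linear map such that*

$$\|A(w-w')\|\le\|\nabla_xF(x,w)-\nabla_xF(x,w')\|\qquad\forall x\in\mathcal G,\ w,w'\in\mathcal Y\times\mathcal Z. \tag{4.5}$$

*Then, for $x\in\mathcal H$, $\|x'-x\|<\varepsilon\le\rho$ and $0<\varepsilon'\le\varepsilon$,*

$$\|Aw(\varepsilon',x')-A\hat w(x)\|\le\Omega(\varepsilon,x)+\omega(\|x'-x\|). \tag{4.6}$$

*In particular, $Aw(\varepsilon,\cdot)\to A\hat w$ uniformly on compact subsets of $\mathcal G\setminus\Sigma$.*

**Proof.** Apply (4.5) at $x'$, and use (2.2), (4.2) and Theorem 4.2(iii). □

For example, suppose that in (1.2) the parameter is $x=(\tilde x,b)$, and that $b$ enters only through $h_s=\tilde h_s(\tilde x,z)-b_s$. Then $\nabla_bF=y$, and (4.5) holds with $Aw=y$.

## 5. Estimates for $\|\nabla_xf(\varepsilon,x)-\nabla f(x)\|$

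In this section we suppose in addition that, for some $\beta\in(0,1]$, each compact subset of $\mathcal G\times\mathcal Y\times\mathcal Z$ admits a constant $L>0$ such that on this set

$$\|\nabla_xF(x,w)-\nabla_xF(x',w)\|\le L\|x-x'\|^\beta. \tag{5.1}$$

Nothing beyond continuity is required of $\nabla_xF$ as a function of $w$. Put

$$p:=m+3+1/\beta ,$$

so that $p=m+4$ in the Lipschitz case.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and condition (5.1) hold. Then the following statements are true for $0<\varepsilon\le\rho$, with constants independent of $\varepsilon$, $\delta$ and $\tau$.*

(i) *For all $\delta>0$,*
$$\operatorname{meas}\{x\in\mathcal H:\Omega(\varepsilon,x)>\delta\}\le C\,\varepsilon\,\delta^{-p}.$$

(ii) *For $1\le q<\infty$,*

$$\|\nabla_xf(\varepsilon,\cdot)-\nabla f\|_{L^q(\mathcal H)}\le\|\Omega(\varepsilon,\cdot)\|_{L^q(\mathcal H)}\le C_q\begin{cases}\varepsilon^{1/q},&q>p,\\ (\varepsilon\log(1/\varepsilon))^{1/p},&q=p,\\ \varepsilon^{1/p},&q<p.\end{cases}$$

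(iii) *For $0<\gamma<1/p$ and $\tau>0$ there is a compact set $\mathcal K\subset\mathcal H\setminus\Sigma$, independent of $\varepsilon$, such that $\operatorname{meas}(\mathcal H\setminus\mathcal K)\le\tau$ and*

$$\|\nabla_xf(\varepsilon,x')-\nabla f(x)\|\le C_\gamma\,\tau^{-1/p}\varepsilon^\gamma\qquad\forall x\in\mathcal K,\ \|x'-x\|<\varepsilon.$$

(iv) *For $0<\gamma<1/p$, the set of $x\in\mathcal G$ at which $\Omega(\varepsilon,x)=O(\varepsilon^\gamma)$ fails has Hausdorff dimension at most $n-1+\gamma p$.*

**Proof.** (i) For $\delta\le1$ apply (4.3) with $\theta:=\delta/(72\sqrt n)$ and $r:=\min\{\rho,(\theta/L)^{1/\beta}\}$. Since $\Omega(\varepsilon,\cdot)\le2M$ on $\mathcal H$, the case $\delta>1$ follows by enlarging $C$.

(ii) The first inequality follows from Proposition 4.1 and $\operatorname{meas}\Sigma=0$. By (i),

$$\int_{\mathcal H}\Omega(\varepsilon,x)^q\,dx\le q\int_0^{2M}\delta^{q-1}\min\{\operatorname{meas}\mathcal H,\ C\varepsilon\delta^{-p}\}\,d\delta.$$

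Splitting the integral at $\delta=\varepsilon^{1/p}$ gives the three cases.

(iii) Put $\varepsilon_j:=2^{-j}\rho$, and for $\lambda>0$ let
$$\mathcal K:=\{x\in\mathcal H:\Omega(\varepsilon_j,x)\le\lambda\varepsilon_j^\gamma\ \ \forall j\ge0\}.$$
This set is compact by lower semi-continuity, and it does not meet $\Sigma$. By (i),
$$\operatorname{meas}(\mathcal H\setminus\mathcal K)\le C\lambda^{-p}\sum_{j\ge0}\varepsilon_j^{1-\gamma p}.$$
The series converges. Choose $\lambda$ so that the right-hand side equals $\tau$. By monotonicity, $\Omega(\varepsilon,x)\le\lambda(2\varepsilon)^\gamma$ on $\mathcal K$, and (4.2) applies.

(iv) A point of the set in question satisfies $\Omega(\varepsilon_j,x)>\varepsilon_j^\gamma$ for infinitely many $j$. Within a compact set, and for large $j$, the points with this property are covered by $O(\varepsilon_j^{1-n-\gamma p})$ balls of radius $2\varepsilon_j$, by (4.4) and (i). For $s>n-1+\gamma p$ the series $\sum_j\varepsilon_j^{s+1-n-\gamma p}$ converges. Hence the $s$-dimensional measure of the set is zero. □

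**Corollary 5.2.** *Under (4.5) and (5.1), the error $\|Aw(\varepsilon,x)-A\hat w(x)\|$ satisfies the $L^q$-bounds of Theorem 5.1(ii). It is at most $C_\gamma\tau^{-1/p}\varepsilon^\gamma$ on the set $\mathcal K$ of Theorem 5.1(iii).*

**Proof.** By (4.6) with $x'=x$, this error is at most $\Omega(\varepsilon,x)$. □

## 6. Examples and lower estimates

The first three examples have $n=1$. Adding variables on which $F$ does not depend gives examples in higher dimensions.

**Example 6.1.** Let $F=xz$, $\mathcal Y=\{0\}$ and $\mathcal Z=[-1,1]$. Then $f(x)=|x|$, and $\nabla_xf(\varepsilon,x)=x/(2\varepsilon)$ for $|x|\le2\varepsilon$. The gradient error is at least $\frac12$ for $0<|x|\le\varepsilon$. Hence the orders $\varepsilon$ in Theorem 4.2(i) and $\varepsilon^{1/q}$ in Theorem 5.1(ii) cannot be improved. With additional parameters $\Sigma$ is a hyperplane, so the dimension $n-1$ is attained.

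**Example 6.2.** Let $F=x(y+z)$, $\mathcal Y=[1,2]$ and $\mathcal Z=[0,1]$. Then $f(x)=2x$. However, $w(\varepsilon,0)=(1,0)$, so $\nabla_xf(\varepsilon,0)=1$ for all $\varepsilon>0$. Thus an exceptional set is needed even when $f$ is smooth.

**Example 6.3.** Let $O_k\subset\mathbb R$ $(k\ge1)$ be open dense sets with $\operatorname{meas}O_k\le2^{-k}$. Choose smooth functions $\chi_k\ge0$, positive exactly on $O_k$, with $|\chi_k|+|\chi_k'|+|\chi_k''|\le2^{-k}$. Put

$$F(x,y,z):=\sum_{k\ge1}\chi_k(x)\max\{1-\tfrac1k-y,\,0\},\qquad\mathcal Y=[0,1],\quad\mathcal Z=\{0\}.$$

All our assumptions hold, with $\beta=1$. The optimal set at $x$ is $[\hat y(x),1]$, where $\hat y(x)=\sup\{1-\frac1k:x\in O_k\}$ and $\sup\emptyset:=0$.

Almost every $x$ lies in only finitely many $O_k$, and then $\hat y(x)<1$. Choose $x_k\in O_k$ with $x_k\to x$. The optimal sets at $x_k$ shrink to $\{1\}$, so $\hat y(x)$ is not a limit of optimal points at $x_k$. This means that it is not stable in the sense of [13]. If $\varepsilon_k\to+0$ fast enough, the regularized solutions at $(\varepsilon_k,x_k)$ also tend to $1$. Hence the convergence asserted in [13, Theorem 5.2] under stability fails here almost everywhere, and (4.5) cannot simply be dropped from Corollary 4.3.

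It remains to show that the exponent $p$ must grow with $m$. The next lemma combines two known ideas. The first is the approximation of the $B\times B$ triangular sign matrix by a matrix of rank $O(\log^3B)$, see Alon, Lee, Shraibman and Vempala [3]. The second is the reuse of the same coordinates at all scales with the help of area-like correction terms. It was suggested by the rough vertical curves in the Heisenberg group studied by Kozhevnikov [12].

We need the Johnson–Lindenstrauss lemma [11]: given $k_0\ge2$ vectors in a Euclidean space and $\sigma\in(0,\frac12)$, there is a linear map into $\mathbb R^{N_0}$, with $N_0\le C\sigma^{-2}\log k_0$, which multiplies each of their squared norms by a factor in $[1-\sigma,1+\sigma]$.

**Lemma 6.4.** *There is an absolute constant $C_0$ with the following property. For each $\alpha\in(0,1]$ there exist $N\le C_0\alpha^{-3}$ and bounded maps $u,v:(0,1)\to\mathbb R^N$ such that*

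$$(t-s)\langle u(s),v(t)\rangle\ge|t-s|^{1+\alpha}\qquad\forall s,t\in(0,1). \tag{6.1}$$

**Proof.** Put $k:=\lceil10/\alpha\rceil$ and $B:=2^k$. Identify $a,b\in\{0,\dots,B-1\}$ with their binary words of length $k$, and let $\{e_\pi\}$ be an orthonormal system indexed by all binary words of length $1,\dots,k$. Define

$$\xi_a:=\sum_{i=1}^k e_{a_1\dots a_i},\qquad\zeta_b:=\sum_{i=1}^k(2b_i-1)\,e_{b_1\dots b_{i-1}(1-b_i)}.$$

Then $\|\xi_a\|^2=\|\zeta_b\|^2=k$. Only the first digit in which $a$ and $b$ differ contributes to the scalar product, so $\langle\xi_a,\zeta_b\rangle=\operatorname{sgn}(b-a)$.

Apply the Johnson–Lindenstrauss lemma to the vectors $\xi_a\pm\zeta_b$ with $\sigma=1/(4k)$. We get a linear map $U$ into $\mathbb R^{N_0}$ with $N_0\le Ck^3$. By polarization, $T(a,b):=\langle U\xi_a,U\zeta_b\rangle$ satisfies

$$|T(a,b)-\operatorname{sgn}(b-a)|\le\sigma k=\tfrac14. \tag{6.2}$$

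Let $s_1,s_2,\dots$ be the digits of $s$ in base $B$, taking the terminating expansion if there are two, and similarly for $t$. With $\kappa:=1/32$ put

$$K(s,t):=\sum_{i,j\ge1}\kappa^{i+j}\left[T(s_i,t_j)-T_{ij}\right],\qquad T_{ij}:=\begin{cases}T(t_i,t_j),&i\le j,\\ T(s_i,s_j),&i>j.\end{cases}$$

Thus $K$ is the sum of $\langle\sum_i\kappa^iU\xi_{s_i},\sum_j\kappa^jU\zeta_{t_j}\rangle$, a bounded function of $t$, and a bounded function of $s$. Consequently $2^{12}K(s,t)=\langle u(s),v(t)\rangle$ with bounded maps $u,v$ into $\mathbb R^{N_0+2}$.

Let $s\ne t$, and let $l$ be the first index with $s_l\ne t_l$. All terms of $K$ with $\min\{i,j\}<l$ vanish. By (6.2), the term with $i=j=l$ differs from $\kappa^{2l}\operatorname{sgn}(t-s)$ by at most $\frac12\kappa^{2l}$. The absolute values of the remaining terms sum to at most
$$\tfrac52\left((1-\kappa)^{-2}-1\right)\kappa^{2l}<\tfrac14\kappa^{2l}.$$
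Since $|t-s|\le2^{-k(l-1)}$ and $k\alpha\ge10$, we conclude that

$$2^{12}\operatorname{sgn}(t-s)K(s,t)\ge2^{10}\kappa^{2l}=2^{-10(l-1)}\ge|t-s|^\alpha.$$

This is (6.1). □

Min-max representations of Lipschitz functions by affine functions are classical [10]. The point of the next theorem is that the game is convex-concave and finite-dimensional.

**Theorem 6.5.** *Let $\alpha\in(0,1]$, and let $f_0$ be a function on $\mathcal G=(0,1)^n$ whose gradient is $\alpha$-Hölder continuous on $\mathcal G$. Then $f_0$ is the parametric minimax-function of a game with payoff*

$$F(x,y,z)=\Big\langle y^0+\sum_{i=1}^nx_iy^i,\ z\Big\rangle,\qquad y=(y^0,\dots,y^n), \tag{6.3}$$

*and compact convex sets $\mathcal Y,\mathcal Z$ in Euclidean spaces, where $\dim\mathcal Z\le C_0n\alpha^{-3}$.*

**Proof.** Choose $\Lambda>0$ such that, for all $x,s\in\mathcal G$,
$$f_0(x)\le f_0(s)+\langle\nabla f_0(s),x-s\rangle+\Lambda\sum_i|x_i-s_i|^{1+\alpha}.$$
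Here subscripts denote coordinates. For $x,s,t\in\mathcal G$ put

$$\Phi(x,s,t):=f_0(s)+\langle\nabla f_0(s),x-s\rangle+\Lambda\sum_i(x_i-s_i)\langle u(s_i),v(t_i)\rangle.$$

Then $\Phi(x,x,t)=f_0(x)$, and (6.1) gives $\Phi(x,s,x)\ge f_0(x)$.

The function $\Phi$ is affine in $x$ and linear in $z[t]:=(1,v(t_1),\dots,v(t_n))$, and its coefficients are bounded functions of $s$. Hence $\Phi(x,s,t)=F(x,y[s],z[t])$ with $F$ as in (6.3) and a bounded map $s\mapsto y[s]$.

Let $\mathcal Y$ and $\mathcal Z$ be the closed convex hulls of the ranges of $y[\cdot]$ and $z[\cdot]$. Then $\dim\mathcal Z\le nN$, and by bilinearity

$$F(x,y[x],z)=f_0(x)\le F(x,y,z[x])\qquad\forall y\in\mathcal Y,\ z\in\mathcal Z.$$

Thus $(y[x],z[x])$ is a saddle point with value $f_0(x)$. □

**Theorem 6.6.** *For each $\alpha\in(0,\frac12]$ there is a game of the form (6.3), with $n=1$, $\mathcal G=(0,1)$, compact strategy sets and $m\le C_0\alpha^{-3}$, such that for some $c>0$*

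$$\int_{1/4}^{3/4}|\nabla_xf(\varepsilon,x)-f'(x)|\,dx\ge c\,\varepsilon^{\alpha/(1-\alpha)}\qquad\forall\varepsilon\in(0,1]. \tag{6.4}$$

**Proof.** Apply Theorem 6.5 to

$$f_0(x):=\sum_{j\ge1}2^{-j(1+\alpha)}\cos(2\pi2^jx).$$

Its derivative is a Weierstrass function, which is $\alpha$-Hölder continuous. The function $G:=\partial F/\partial x$ does not depend on $x$ and is Lipschitz on $\mathcal Y\times\mathcal Z$.

Let $w=w(\varepsilon,x)$ and $w'=w(\varepsilon,x')$. Adding the inequalities of strong convexity-concavity at these two saddle points gives

$$2\varepsilon\|w-w'\|^2\le(x'-x)\left(G(y,z')-G(y',z)\right).$$

Hence, by (2.2), $\nabla_xf(\varepsilon,\cdot)$ is Lipschitz with constant $C_1/\varepsilon$, where $C_1\ge1$ does not depend on $\varepsilon$.

Let $\nu=2^j$ with $j\ge1$. The interval $[\frac14,\frac34]$ consists of full periods of $\sin(2\pi\nu x)$, each of length $1/\nu$. Orthogonality, and subtraction of a constant on each period, give respectively

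$$\Big|\int_{1/4}^{3/4}f'(x)\sin(2\pi\nu x)\,dx\Big|=\frac\pi2\,\nu^{-\alpha},\qquad\Big|\int_{1/4}^{3/4}\nabla_xf(\varepsilon,x)\sin(2\pi\nu x)\,dx\Big|\le\frac{C_1}{2\varepsilon\nu}.$$

Take the least such $\nu$ with $\nu^{1-\alpha}\ge C_1/\varepsilon$. Then the integral in (6.4) is at least $\nu^{-\alpha}$, and $\nu\le2(C_1/\varepsilon)^{1/(1-\alpha)}$. □

Let $p^*(m)$ be the infimum of the numbers $p'>0$ such that the local $L^1$-error of the gradients is $O(\varepsilon^{1/p'})$ for every game which satisfies Assumptions 2.1, 2.2 and (5.1) with $\beta=1$, and in which one strategy set has dimension at most $m$.

**Corollary 6.7.** *For $m\ge8C_0$,*

$$\tfrac12\,(m/C_0)^{1/3}\le p^*(m)\le m+4.$$

*Moreover, the local $L^q$-estimate $O(\varepsilon^{1/q})$, which holds for all these games if $q>m+4$, fails for one of them if $1\le q<\frac12(m/C_0)^{1/3}$.*

**Proof.** The upper estimates are Theorem 5.1(ii). For the lower ones take $\alpha=(C_0/m)^{1/3}$ in Theorem 6.6, and use $\alpha/(1-\alpha)\le2\alpha$ together with Hölder's inequality. □

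The exact order of $p^*(m)$ remains open.
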